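# A Fourth-Root Law for the Critical Points of Monte-Carlo Sliced Wasserstein Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Sliced Wasserstein loss $\mathcal E$ between two clouds of $n$ points in $\mathbb R^d$ is usually replaced by an average $\mathcal E_p$ over $p$ random directions. Tanguy, Flamary and Delon bound the normalised gradient of $\mathcal E$ at the critical points of $\mathcal E_p$ by $\varepsilon$ when $p$ is of order $d^3n/\varepsilon^3+d^2n^2/\varepsilon^2$. We study how far this can be improved. For bounded targets, the root mean square of this gradient over the points is $O((d/p)^{1/4})$ up to a logarithm, at every critical point and whatever the value of $n$. Our main result is that the exponent $1/4$ is optimal: for a fixed two-cluster target in high dimension, $\mathcal E_p$ has strict local minima where this quantity exceeds $c(d/p)^{1/4}$. Critical points therefore do not inherit the Monte-Carlo rate $p^{-1/2}$ uniformly in $n$. For the maximum over the points, $nd/\varepsilon^2$ projections suffice up to logarithms, and none of the three exponents can be lowered.

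## 1. Introduction

Optimal Transport compares two probability measures through the cost of moving one onto the other. Between uniform measures on $n$ real numbers, this cost is computed by sorting. The Sliced Wasserstein (SW) distance [13] reduces higher dimensions to this case by averaging over projections. Given a target cloud $Z\in\mathbb R^{n\times d}$, it leads to the loss and to the Monte-Carlo approximation
$$\mathcal E(Y):=\int_{\mathbb S^{d-1}}\mathrm W_2^2(\gamma_{Y\theta},\gamma_{Z\theta})\,d\theta,\qquad \mathcal E_p(Y):=\frac1p\sum_{i=1}^p\mathrm W_2^2(\gamma_{Y\theta_i},\gamma_{Z\theta_i}),$$
where $\gamma_X$ is the uniform measure on the rows of $X$, and the $\theta_i$ are independent and uniform on the sphere.

A solver applied to $\mathcal E_p$ stops at a critical point, and one would like this point to be almost critical for $\mathcal E$. Tanguy, Flamary and Delon [18] write the critical points of $\mathcal E$ as the solutions of an equation $Y=\Psi(Y)$, where the *residual* $Y-\Psi(Y)$ equals $\frac{nd}2\nabla\mathcal E(Y)$. For a target in the unit ball, their Theorem 3.3 and Corollary A.1 bound each row of the residual by $\varepsilon$ at critical points of $\mathcal E_p$, once $p\gtrsim d^3n/\varepsilon^3+d^2n^2/\varepsilon^2$ up to logarithms. Their concentration argument treats the matchings as fixed, although those of a critical point depend on the directions. The condition also excludes the common situation where there are more points than projections.

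Later work does not, to our knowledge, improve this rate. Vauthier, Korba and Mérigot [21] point out that the local convexity of $\mathcal E_p$ can stop a descent at points which are unstable for $\mathcal E$, and Vauthier [20] computes the Hessian of $\mathcal E$. Le [9] proves the graphical convergence of sampled sliced subdifferentials, without a rate. Monte-Carlo bounds such as those of [11] concern the value of the loss.

The question has also been studied for general non-smooth risks. Davis and Drusvyatskiy [5] obtain a fourth-root upper bound for the graphs of subdifferentials of weakly convex risks. Ruan [14] obtains a square-root rate for convex-composite risks with Vapnik–Chervonenkis arguments. These rates involve the number of parameters, which is $nd$ here. Negative results for other losses appear in [6, 19].

In this paper, we give upper bounds which hold at all critical points simultaneously, and we construct local minima which show their limits. Section 2 proves that, up to logarithms, $nd/\varepsilon^2$ projections control every row of the residual, while $d/\varepsilon^4$ projections control its root mean square for all $n$. Section 3 shows that the first goal requires about $nd$ projections even for $\varepsilon=1/3$. Section 4 contains the main result: the second goal requires $d/\varepsilon^4$ projections, already for a target made of two clusters. It also shows that $d/\varepsilon^2$ projections are required when $n=2$. In every lower bound, the target is fixed before the directions are drawn.

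### Notations

- $|\cdot|$: Euclidean norm, or cardinality; $\|\cdot\|$: operator norm; $\|\cdot\|_F$: Frobenius norm
- $\odot$: entry-wise product; $e_1$: first basis vector of $\mathbb R^d$
- $\|X\|_{q,2}:=(\frac1n\sum_k|x_k|^q)^{1/q}$ and $\|X\|_{\infty,2}:=\max_k|x_k|$, for $X$ with rows $x_1,\dots,x_n$
- $\mathcal U$: set of clouds with distinct points
- $G_I$, $b_I$: restriction of a matrix or a vector to the rows in $I$
- $c,C$: positive universal constants, which may change from line to line; $C_q,c_N,C_N$ also depend on their subscript

## 2. Critical Points of $\mathcal E_p$ and Upper Bounds on their Residuals

### 2.1. The fixed-point residual

Let $g:=\sqrt d\,\theta$ and $g_i:=\sqrt d\,\theta_i$. Let $G$ be the matrix with rows $g_i$, and $A:=G^TG/p$. We write $P$ for the expectation in $g$, and $P_p$ for the average over the $g_i$.

Given $Y\in\mathcal U$, let $T_k(g)$ be the entry of $Zg$ which has the same rank as $g\cdot y_k$ has in $Yg$. By [3, Theorem 1] and [18, Corollary 3.1], $\mathcal E$ is of class $\mathcal C^1$ on $\mathcal U$, with
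$$\frac{nd}2\,\frac{\partial\mathcal E}{\partial y_k}(Y)=y_k-\Psi_k(Y),\qquad\Psi_k(Y):=P(gT_k).\tag{2.1}$$
As in [18], a critical point of $\mathcal E_p$ is a point of differentiability with zero gradient. We study
$$\mathcal R_2:=\sup_Y\|Y-\Psi(Y)\|_{2,2},\qquad\mathcal R_\infty:=\sup_Y\|Y-\Psi(Y)\|_{\infty,2},$$
where $Y$ ranges over the critical points of $\mathcal E_p$ in $\mathcal U$. The quantity bounded in [18] is $\mathcal R_\infty$. The norm in $\mathcal R_2$ is that of $L^2(\gamma_Y)$, in which Wasserstein gradients are measured.

### 2.2. Cell structure and traps

Following [18, Section 2.3], we have $\mathcal E_p=\min_{\mathbf m}q_{\mathbf m}$, where $\mathbf m$ ranges over $p$-tuples of permutations and
$$q_{\mathbf m}(Y):=\frac1{np}\sum_{i,k}\big(\theta_i\cdot(y_k-z_{\mathbf m_i(k)})\big)^2.$$
For $p\ge d$, these quadratics almost surely share a positive definite Hessian. We call $\mathbf m$ *active* at $Y$ if $q_{\mathbf m}(Y)=\mathcal E_p(Y)$, which means that each $\mathbf m_i$ matches the projections monotonically. The minimiser of an active quadratic is a *successor* of $Y$. A *trap* is a non-empty closed set which contains all the successors of its points.

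**Lemma 2.1 (Critical points and traps).** *For $p\ge d$, the following hold almost surely.*

*i) Every critical point $Y$ of $\mathcal E_p$ is a strict local minimum. Two points of $Y$ with the same projection on $\theta_i$ are matched to equal target projections. In particular, $T_k(g_i)$ is well defined, $Ay_k=P_p(gT_k)$, and $Y\in\mathcal U$ whenever $Z\in\mathcal U$.*

*ii) Every trap contains a critical point of $\mathcal E_p$.*

*Proof.* i) If $\mathbf m$ is active, then $q_{\mathbf m}-\mathcal E_p\ge0$ vanishes at $Y$, so $\nabla q_{\mathbf m}(Y)=0$. The active quadratics thus coincide, and they equal $\mathcal E_p$ near $Y$. If $\theta_i\cdot y_k=\theta_i\cdot y_l$, exchanging $\mathbf m_i(k)$ and $\mathbf m_i(l)$ gives another active configuration. Comparing the gradients yields $\theta_i\cdot(z_{\mathbf m_i(k)}-z_{\mathbf m_i(l)})=0$, which almost surely cannot happen if $Z\in\mathcal U$.

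ii) By coercivity, $\mathcal E_p$ attains its minimum over the trap at some $Y$. Let $\mathbf m$ be active at $Y$, with minimiser $Y^+$. Then $q_{\mathbf m}(Y^+)\ge\mathcal E_p(Y^+)\ge\mathcal E_p(Y)=q_{\mathbf m}(Y)$, so $Y^+=Y$. All active quadratics are therefore minimal at $Y$ and coincide, and $Y$ is critical. ∎

### 2.3. Uniform estimates on random directions

**Lemma 2.2.** *Let $D\ge d$ be such that $N:=p/D\ge C$. Let $\ell:=\log N$ and $L:=C_0\sqrt\ell$, with $C_0$ a large universal constant. With probability at least $1-e^{-3D}$, for all $I\subset\{1,\dots,p\}$ and $u\in\mathbb R^d$,*
$$\|A-I_d\|\le CN^{-1/2},\qquad\|G_I\|^2\le C(D+|I|\ell),\tag{2.2}$$
$$\sum_i(g_i\cdot u)^2\,\mathbf 1\{|g_i\cdot u|>L|u|\}\le CD|u|^2.\tag{2.3}$$
*The same holds if the $g_i$ are standard Gaussian vectors.*

*Proof.* The rows are isotropic and sub-Gaussian, so the first bound is [22, Theorem 4.6.1]. For fixed $I$, the same theorem gives $\|G_I\|^2\le C(d+|I|+t)$ with probability $1-2e^{-t}$. Take $t=6D+|I|\ell$, and sum over $I$ using $\sum_IN^{-|I|}\le e^D$. Finally, let $|u|=1$ and let $S$ be the sum in (2.3). It has at most $S/L^2$ non-zero terms, so $S\le CD+C\ell S/L^2$. ∎

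We call *half-space* any set $\{g\cdot u>0\}$ or $\{g\cdot u\ge0\}$, with $u=0$ allowed. We write $\|F\|_*^2:=(P_p+P)F^2$.

**Lemma 2.3 (Functions of $m$ half-spaces).** *Fix $m\ge1$ and a bounded measurable function $\phi$. On the event of Lemma 2.2, and outside a further event of probability $e^{-3mD}$, every function $F(g)=\phi(g,\mathbf 1_{H_1}(g),\dots,\mathbf 1_{H_m}(g))$ built on half-spaces $H_j$ satisfies*
$$|(P_p-P)(gF)|\le C\ell\sqrt{m/N}\,\|F\|_*.$$

*Proof.* Fix a unit vector $u$, and consider the functions $f=(g\cdot u)\mathbf 1\{|g\cdot u|\le L\}F$. By Sauer's lemma, they have at most $\Gamma=e^{CmD\ell}$ restrictions to any $2p$ points.

We symmetrise as in [12], with an independent sample $(g_i')$ and random signs $\epsilon_i$. Since $(x,y)\mapsto e^{x^2/y}$ is convex, with the convention $0/0=0$,
$$\mathbb E\sup_f\exp\frac{p\,((P_p-P)f)^2}{8\|f\|_*^2}\le\mathbb E\sup_f\exp\frac{\big(\sum_i\epsilon_i(f(g_i)-f(g_i'))\big)^2}{8\sum_i(f(g_i)^2+f(g_i')^2)}\le\sqrt2\,\Gamma.$$
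The last step uses $\mathbb Ee^{S^2/4}\le\sqrt2$ for a Rademacher sum $S$ of variance at most 1. Outside an event of probability $2e^{-6mD}$, we thus have $|(P_p-P)f|\le CL\sqrt{m\ell/N}\|F\|_*$ for all $f$.

The part where $|g\cdot u|>L$ contributes at most $CN^{-1/2}\|F\|_*$, by Cauchy–Schwarz, (2.3) and the sub-Gaussian tail of $g\cdot u$. We conclude with a union bound over a $\frac12$-net of the sphere with at most $5^d$ points. ∎

### 2.4. Closeness to the fixed-point equation

**Theorem 2.1 (Upper bounds on the residual).** *Let $\eta\in(0,1)$, and assume that $N:=p/(d+\log(1/\eta))\ge C$. Let $q\in(2,\infty)\setminus\{4\}$ and $\alpha:=\min(\frac14,\frac12-\frac1q)$. For every $Z$, with probability at least $1-\eta$,*
$$\mathcal R_\infty\le C\|Z\|_{\infty,2}\sqrt{\frac{n\log(2n)\log^2N}N},\qquad\mathcal R_2\le C_q\|Z\|_{q,2}\Big(\frac{\log^2N}N\Big)^{\alpha}.$$

For a target in the unit ball, the choice $q=5$ gives $\mathcal R_2\le CN^{-1/4}\sqrt{\log N}$, independently of $n$. To remove $n$, we estimate each rank from a subsample of the cloud. This device is borrowed from the margin theory of voting classifiers [15].

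*Proof.* We apply Lemma 2.2 with $D=d+\log(1/\eta)$.

— *Step 1: Reduction to an empirical process.* At a critical point, Lemma 2.1 gives
$$y_k-\Psi_k=A^{-1}\big[(P_p-P)(gT_k)-(A-I_d)\Psi_k\big].$$
Since $|\Psi_k|\le\|T_k\|_*$, we obtain
$$|y_k-\Psi_k|\le2|(P_p-P)(gT_k)|+CN^{-1/2}\|T_k\|_*.\tag{2.4}$$

Let $F_q(g):=\|Zg\|_{q,2}$. By Minkowski's inequality, its sub-Gaussian norm is at most $C_q\|Z\|_{q,2}$. That of $F_\infty$ is at most $C\sqrt{\log(2n)}\|Z\|_{\infty,2}$. Outside an event of probability $2e^{-p}$, the same bounds hold for $\|F_q\|_*$ and $\|F_\infty\|_*$, up to a constant.

— *Step 2: The bound on $\mathcal R_\infty$.* The rank of $g\cdot y_k$ is determined by the $n$ half-spaces $\{g\cdot(y_k-y_l)>0\}$. Ties at the $g_i$ do not affect $T_k$, by Lemma 2.1. Since $|T_k|\le F_\infty$, the first claim follows from (2.4) and Lemma 2.3.

— *Step 3: Subsampling the ranks.* Let $X_{(1)}\le\dots\le X_{(m)}$ be the order statistics of $m$ independent draws from $\gamma_{Zg}$, and let $\hat\gamma$ be their empirical measure. Set $V_m(g):=\frac1m\sum_j\mathrm{Var}X_{(j)}$. If $\hat\gamma'$ is an independent copy of $\hat\gamma$, then (compare [2, Section 4])
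$$V_m(g)=\tfrac12\mathbb E\mathrm W_2^2(\hat\gamma,\hat\gamma')\le2\mathbb E\mathrm W_2^2(\hat\gamma,\gamma_{Zg})\le C_qF_q(g)^2\big(m^{-1/2}+m^{-(q-2)/q}\big).$$
The last inequality is [7, Theorem 1] in dimension one, and its right-hand side is at most $C_qF_q(g)^2m^{-2\alpha}$.

Given $k_1=k$, draw independent uniform indices $k_2,\dots,k_m$, and independent uniform numbers $U_1,\dots,U_m\in[0,1]$. Let $j(g)$ be the lexicographic rank of $(g\cdot y_{k_1},U_1)$ among the pairs $(g\cdot y_{k_t},U_t)$. Define $T_k^{(m)}(g)$ as the value of $\mathbb EX_{(j)}$ at $j=j(g)$. This is a fixed function of $g$ and of $m-1$ half-spaces.

When $k$ is also uniform, the $T_{k_t}(g)$ are independent with law $\gamma_{Zg}$, and the lexicographic order sorts them. By exchangeability, $(T_k(g)-T_k^{(m)}(g))^2$ has mean $V_m(g)$. Some realisation of the subsamples therefore satisfies
$$\Big(\frac1n\sum_k\|T_k-T_k^{(m)}\|_*^2\Big)^{1/2}\le C_q\|Z\|_{q,2}\,m^{-\alpha}.$$

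— *Step 4: Chaining.* Let $m^*$ be the largest power of 2 below $N/\ell^2$, and write
$$T_k=T_k^{(1)}+\sum_{m=2,4,\dots,m^*}\big(T_k^{(m)}-T_k^{(m/2)}\big)+\big(T_k-T_k^{(m^*)}\big).$$
For the last term, we use $|(P_p-P)(gF)|\le2\|F\|_*$. For the others, we use Lemma 2.3 with $2m$ half-spaces. With (2.4), this gives
$$\mathcal R_2\le C_q\|Z\|_{q,2}\Big(\sum_{m=1,2,4,\dots,m^*}\ell\sqrt{m/N}\,m^{-\alpha}+(m^*)^{-\alpha}\Big)\le C_q\|Z\|_{q,2}(m^*)^{-\alpha}.$$
The failure probabilities add up to less than $e^{-D}\le\eta$. ∎

## 3. Lower Bounds for a Target with One Outlier

Our first example shows that the factor $nd$ in the bound on $\mathcal R_\infty$ is necessary.

**Theorem 3.1 (About $nd$ projections are necessary).** *Let $p$ exceed a universal constant, and set $N:=p/d$ and $\Lambda:=\lceil\log p\rceil$. Assume that $\min(d,N)\ge\Lambda^{300}$ and $n\ge N\Lambda^{120}$. Let $Z\in\mathcal U$ satisfy $|z_1-e_1|\le p^{-3}$, and $|z_k|\le p^{-3}$ for $k\ge2$. With probability at least $1-1/p$, the energy $\mathcal E_p$ has a strict local minimum $Y\in\mathcal U$ such that*
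$$\|Y-\Psi(Y)\|_{\infty,2}\ge1/3.$$

The proof is in Section A.1. In each direction, the outlier attracts only the leading point of $Y$. We share the sampled directions among the points, giving far fewer than $d$ to each. Every point then stays near the origin, yet leads in its own directions. A similar self-reinforcement is known for Lloyd's algorithm in high dimension [16]. One point receives a slightly larger share, which makes it lead in about half of the unsampled directions.

**Corollary 3.1 (Targets with few moments).** *If $n=\lceil N\Lambda^{120}\rceil$ in Theorem 3.1, then $\mathcal R_2\ge\frac16\|Z\|_{q,2}\,n^{-(1/2-1/q)}$ for all $q\ge2$.*

*Proof.* We have $\mathcal R_2\ge1/(3\sqrt n)$ and $\|Z\|_{q,2}\le2n^{-1/q}$. ∎

The exponent $\alpha$ of Theorem 2.1 is thus optimal for $2<q<4$, and a second moment alone gives no convergence uniformly in $n$. For bounded targets, this example only gives the Monte-Carlo rate, and a different mechanism is needed.

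## 4. Lower Bounds for a Target with Two Clusters

### Overview of Main Results

In this section, $N$ is a fixed integer larger than a universal constant, $p=Nd$, and $d\to\infty$. The notation $o(1)$ refers to this limit.

**Theorem 4.1 (Optimality of the fourth-root rate).** *Let $n=n(d)\ge N^{10}$ be even. Let $Z\in\mathcal U$ have $n/2$ points within distance $1/d$ of $e_1$, and $n/2$ points within distance $1/d$ of $-e_1$. With probability tending to 1, the energy $\mathcal E_p$ has a strict local minimum $Y\in\mathcal U$ such that*
$$\|Y-\Psi(Y)\|_{2,2}\ge c\,(d/p)^{1/4}.$$

Together with Theorem 2.1, this gives $cN^{-1/4}\le\mathcal R_2\le CN^{-1/4}\sqrt{\log N}$ for these targets.

**Theorem 4.2 (The two-point case).** *Let $n=2$ and $Z=(e_1,-e_1)^T$. With probability tending to 1, we have $\mathcal R_\infty\ge c\sqrt{d/p}$.*

With two clusters, the match of a point depends essentially on its side of the median. We place most points near a sphere of $e_1^\perp$, in such a way that their median is shifted by about $N^{-1/2}$ in every sampled direction at once, with prescribed signs. A group of about $N^{-1/2}n$ points at the centre is then almost never cut by a sampled median, and it can rest in equilibrium. A fresh direction cuts this group in the middle. Its points therefore have residuals of order 1, which gives a root mean square of order $N^{-1/4}$. The difficulty is to obtain this shift while every point is exactly in equilibrium.

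### 4.1. Biased equilibria of a single point

We now write $\theta_i=g_i/|g_i|$ with standard Gaussian vectors $g_i$, and define $G$ and $A$ from these vectors. Changing signs does not affect $\mathcal E_p$, so we assume that $b_i:=g_i\cdot e_1\ge0$. Set
$$\ell:=\log N,\qquad w:=\ell^{0.6}/N,\qquad\delta:=N^{-3},\qquad M:=N^7.$$

We prescribe the law of the projections of a point near a threshold $-a$, where $0\le a\le N^{-1/2}$. Define
$$f_0(v):=\begin{cases}1&\text{if }|v+a|>4w,\\N^{-1/5}&\text{if }w<|v+a|<2w,\\0&\text{otherwise.}\end{cases}$$
The empty zones keep the points away from the threshold, and the two thin layers will absorb the fluctuations of the median.

We call $\mu$ *admissible* if it is a centred probability measure with density $f=f_0+f_2$ relative to $\mathcal N(0,1)$, where $f_2$ is supported on $\{1\le|v|\le2\}$ and $|f_2|\le c_*N^{-1/2}$. The small universal constant $c_*$ is fixed in Section A.2. For such a law, let
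$$\chi(v):=\mathrm{sign}(v+a),\qquad\bar\chi:=\int\chi\,d\mu,\qquad\sigma:=\sqrt{\tfrac2\pi}\,\frac{\int v\chi\,d\mu}{\int v^2\,d\mu},\qquad J_t:=(t-a,+\infty).$$
Note that $\sigma\to2/\pi$ and $\bar\chi\to0$ as $N\to\infty$. For $v\in\mathbb R^p$, define $r(v)\in\mathbb R^p$ by
$$r(v)_i:=b_i(\chi(v_i)-\bar\chi)-\sigma v_i.$$

**Proposition 4.1 (Many biased equilibria).** *Let $\mu$ be admissible. With probability tending to 1, for every $s\in\{\pm1\}^p$ there exist unit vectors $x_1,\dots,x_M\in e_1^\perp$ and vectors $v_1,\dots,v_M\in\mathbb R^p$ such that:*

- *(P1) $|s\odot Gx_j-v_j|\le\delta\sqrt p$, and $|x_j\cdot x_{j'}|\le\delta$ for $j\ne j'$;*
- *(P2) $|G^T(s\odot r(v_j))|\le C\delta p$;*
- *(P3) $|v_{j,i}+a|>w$ for all $i$, and $|v_{j,i}+a|>4w$ for all but $\ell N^{-6/5}p$ indices $i$;*
- *(P4) $\frac1p\sum_i\big|\frac1M\sum_j\mathbf 1_{J_t}(v_{j,i})-\mu(J_t)\big|\le\delta$ for $t\in\{-2w,0,2w\}$.*

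The proof, given in Section A.2, is a second-moment computation followed by Gaussian concentration.

### 4.2. Construction of the local minimum

*Proof of Theorem 4.1.* We work on the events of Proposition 4.1 and of Lemma 2.2 with $D=d$. With probability tending to 1, we also have
$$\max_i\big||g_i|^2/d-1\big|=o(1),\qquad\sum_ib_i^2\,\mathbf 1\{b_i^2>20\ell\}\le\delta^2p.\tag{4.1}$$

— *Step 1: A reference cloud.* Let $a:=c_0N^{-1/2}$. We choose $f_2$ so that $\mu$ has mass 1, mean 0, and
$$a+(1-a)\mu(J_0)=\tfrac12.\tag{4.2}$$
With $f_2=0$, these three linear conditions fail by $O(a+w)$. The functions $1,v,\mathbf 1_{v>0}$ are linearly independent on $\{1\le|v|\le2\}$, so there is a solution with $|f_2|\le C(a+w)$. It is admissible if the universal constant $c_0$ is small enough.

We select $s$ by the rounding argument of [1]. An extreme point of $\{s\in[-1,1]^p:G^T(s\odot b)=0\}$ has at most $d$ fractional entries. We round them to $\pm1$. Since $|b_I|\le\|G_I\|$, (2.2) gives
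$$|G^T(s\odot b)|/p\le C\ell/N.$$
Apply Proposition 4.1 to this $s$, and let $y_*:=\bar\chi A^{-1}G^T(s\odot b)/p$.

Call $\lfloor an\rfloor$ of the indices $k$ *central*, and set $\bar y_k:=y_*$ and $\bar v_k:=0\in\mathbb R^p$ for them. Split the other, *outer*, indices into $M$ groups whose sizes differ by at most 1. In group $j$, set $\bar y_k:=y_*+\sigma x_j$ and $\bar v_k:=v_j$.

The *reference signs* are $\chi_{k,i}:=\chi(\bar v_{k,i})$. By (P1), (P2) and the definition of $y_*$,
$$F_k:=\frac1p\big|G^T(s\odot b\odot\chi_k-G\bar y_k)\big|\le\begin{cases}C\delta&k\text{ outer},\\C\ell/N&k\text{ central}.\end{cases}\tag{4.3}$$

— *Step 2: Locating successors.* Take a cloud $Y$ and an active configuration, with successor $Y^+$. Set $\tilde v_{k,i}:=s_i\,g_i\cdot(y_k-y_*)/\sigma$. Along $g_i$, the point $y_k$ is matched to a value $T_{k,i}=s_ib_i\tilde\chi_{k,i}+o(1)$. Here $\tilde\chi_{k,i}=1$ on the *upper half*, formed of $n/2$ indices $k$ with the largest $\tilde v_{k,i}$, and $\tilde\chi_{k,i}=-1$ on the *lower half*.

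Let $I_k:=\{i:\tilde\chi_{k,i}\ne\chi_{k,i}\}$ be the set of *errors* of $k$, and $\phi_k:=|I_k|/p$. With $\omega_i:=d/|g_i|^2$, we have
$$y_k^+-\bar y_k=\Big(\sum_i\omega_ig_ig_i^T\Big)^{-1}\sum_i\omega_ig_i(T_{k,i}-g_i\cdot\bar y_k).$$
By (4.1) and (2.2), this vector has norm at most $2F_k+\frac4p\|G_{I_k}\|\,|b_{I_k}|+o(1)$, and $|b_{I_k}|^2\le(20\phi_k\ell+\delta^2)p$. Consequently,
$$\phi_k\le\frac1{N\ell}\quad\Longrightarrow\quad|y_k^+-\bar y_k|\le C\big(F_k+\delta+\sqrt{\phi_k\ell/N}\big).\tag{4.4}$$

— *Step 3: A candidate trap.* Let $\mathcal K$ be the set of clouds such that
$$\max_{k\text{ central}}|y_k-\bar y_k|\le\frac{\ell^2}N,\qquad\max_{k\text{ outer}}|y_k-\bar y_k|\le\frac1{\ell N},\qquad\frac1n\sum_{k\text{ outer}}|y_k-\bar y_k|^2\le\ell^{1.2}N^{-17/5}.$$
Fix $Y\in\mathcal K$. An outer index $k$ is *displaced* in direction $i$ if $|\tilde v_{k,i}-\bar v_{k,i}|>w$, and a central index is displaced if $|\tilde v_{k,i}|>a/2$.

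We have $L|y_k-\bar y_k|\le\sigma w/2$ for outer indices, and $L|y_k-\bar y_k|\le\sigma a/2$ for central ones. By (2.3) and (P1), the proportion of directions in which $k$ is displaced is thus at most
$$C\frac{|y_k-\bar y_k|^2}{Nw^2}+\frac{4\delta^2}{w^2}\le\frac{C}{\ell^{3.2}N}\quad(k\text{ outer}),\qquad\frac{C\ell^4}{N^2}\quad(k\text{ central}).\tag{4.5}$$
Let $m_i$ be the proportion of indices displaced in direction $i$. Averaging (4.5) over $k$, and using the third constraint of $\mathcal K$,
$$\frac1p\sum_im_i\le C\big(N^{-12/5}+N^{-4}+a\ell^4N^{-2}\big)\le CN^{-12/5}.$$

Let $\varepsilon_i$ be the largest gap, over $t\in\{-2w,0,2w\}$, between $\frac1n|\{k:\bar v_{k,i}\in J_t\}|$ and $a+(1-a)\mu(J_t)$. By (P4) and $M/n\le\delta$, the mean of the $\varepsilon_i$ is at most $C\delta$. Hence
$$\frac1p\sum_i(m_i+\varepsilon_i)\le CN^{-12/5}.\tag{4.6}$$

— *Step 4: The average number of errors.* By (P3), the set $\{k:\tilde v_{k,i}>-a\}$ differs from $\{k:\chi_{k,i}=1\}$ only by displaced indices. By (4.2), its size is therefore within $(m_i+\varepsilon_i)n$ of $n/2$. Moreover, it either contains the upper half or is contained in it. Direction $i$ thus causes at most $(2m_i+\varepsilon_i)n$ errors, so
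$$\frac1n\sum_k\phi_k\le CN^{-12/5}.\tag{4.7}$$

— *Step 5: The errors of each point.* Call direction $i$ *regular* if $m_i+\varepsilon_i<N^{-6/5}$. By (4.6), at most $CN^{-6/5}p$ directions are not regular.

Each thin layer has $\mu$-mass at least $cwN^{-1/5}\ge2N^{-6/5}$. In a regular direction, (4.2) then shows that more than $n/2$ indices satisfy $\tilde v_{k,i}>-a-3w$, and that more than $n/2$ satisfy $\tilde v_{k,i}\le-a+3w$. An index with $|\tilde v_{k,i}+a|>3w$ therefore has $\tilde\chi_{k,i}=\mathrm{sign}(\tilde v_{k,i}+a)$.

It follows that an error in a regular direction requires $k$ to be displaced, or $|\bar v_{k,i}+a|\le4w$. By (4.5) and (P3),
$$\phi_k\le C\ell^{-3.2}/N\qquad\text{for every }k.\tag{4.8}$$

We insert (4.3), (4.7) and (4.8) in (4.4). The three quantities which define $\mathcal K$, evaluated at $Y^+$, are at most
$$C\ell/N,\qquad C\ell^{-1.1}/N,\qquad C\ell N^{-17/5}.$$
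For $N$ large, $\mathcal K$ is therefore a trap. By Lemma 2.1, it contains a strict local minimum $Y\in\mathcal U$.

— *Step 6: The residual of $Y$.* By homogeneity, $\Psi_k(Y)=\mathbb E[gT_k(g)]$ for a fresh standard Gaussian vector $g$. Let $t:=a/100$.

The expected proportion of indices with $|g\cdot(y_k-\bar y_k)|>t$ is at most $1/N$. The proportion of groups $j$ with $\sigma g\cdot x_j>2t$ has mean at least $\frac12-2t$, and variance at most $C\delta$ by (P1). The same holds for $\sigma g\cdot x_j<-2t$. By the Markov and Chebyshev inequalities, the following hold together with probability at least $0.9$:

- at least $(\frac12-\frac a2-3t)n$ outer points satisfy $g\cdot(y_k-y_*)>t$;
- at least $(\frac12-\frac a2-3t)n$ outer points satisfy $g\cdot(y_k-y_*)<-t$;
- all but $tn$ central points satisfy $|g\cdot(y_k-y_*)|\le t$.

Each half of the projected cloud then contains at most $55\%$ of the central points. Two independent uniform central indices $k,k'$ therefore fall in different halves with probability at least $0.44$.

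For $k\ne k'$, let $e:=(y_k-y_{k'})/|y_k-y_{k'}|$. Since the matching is monotone,
$$|\Psi_k-\Psi_{k'}|\ge\mathbb E\big[|g\cdot e|\,|T_k-T_{k'}|\big]\ge2\,\mathbb E\big[|g\cdot e|\,|g\cdot e_1|\,\mathbf 1\{k,k'\text{ in different halves}\}\big]-o(1).$$
Both $|g\cdot e|$ and $|g\cdot e_1|$ exceed $0.1$, outside an event of probability $0.16$. The mean of $|\Psi_k-\Psi_{k'}|$ over central pairs is thus at least $1/200$, and the mean of $|\Psi_k|$ over central indices is at least $1/400$. These $\lfloor an\rfloor$ points satisfy $|y_k|\le2\ell^2/N$. We conclude that $\|Y-\Psi(Y)\|_{2,2}\ge\sqrt a/500$, which is $cN^{-1/4}$. ∎

### 4.3. The two-point case

*Proof of Theorem 4.2.* Take $a=0$. The functions $1,|v|,v^2$ are linearly independent on $[1,2]$, so for small $c_0$ there is an admissible symmetric law with
$$\int v^2d\mu=1,\qquad\int|v|\,d\mu=\sqrt{2/\pi}\,(1+c_0N^{-1/2}).$$
Then $\bar\chi=0$ and $\sigma=\frac2\pi(1+c_0N^{-1/2})$. Apply Proposition 4.1 with $s=(1,\dots,1)$, and consider the clouds $(y,-y)^T$ with $|y-\sigma x_1|\le1/(\ell N)$.

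Their median is exactly 0, so by (P3) errors occur only in displaced directions. The estimates (4.3)–(4.5) for outer points apply unchanged, and show that these clouds form a trap. At a critical point of this trap, with $e:=y/|y|$,
$$e\cdot\Psi_1(Y)=\mathbb E\,|g\cdot e_1|\,|g\cdot e|\le\tfrac2\pi+C/N,\qquad e\cdot y\ge\sigma-1/N.$$
Hence $|y-\Psi_1(Y)|\ge cN^{-1/2}$. ∎

## 5. Conclusion and Outlook

Uniformly in the number of points, and up to logarithms, the worst root-mean-square residual at a critical point of $\mathcal E_p$ is $(d/p)^{1/4}$ for bounded targets. It is $(d/p)^{1/2-1/q}$ under a moment bound of order $2<q<4$. These are the worst-case $\mathrm W_2$ rates of a one-dimensional empirical measure with $p/d$ samples. In the norm of [18], $nd/\varepsilon^2$ projections suffice, $nd$ are needed at constant precision, and $d/\varepsilon^2$ are needed for two points.

We have not shown that the full product $nd/\varepsilon^2$ is needed when $n$ and $1/\varepsilon$ are both large. The lower bounds require a high dimension and very large constants, and better rates may hold in dimension 2 or 3. Finally, the minima of Theorems 3.1 and 4.1 contain points which are very close to each other. Our bounds concern the gradient at the minimum itself, as in [18]. They do not exclude nearby clouds with a smaller gradient, and we do not claim that standard solvers reach these minima.

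## Appendix A

### A.1. Proof of Theorem 3.1

Here $g_i=\sqrt d\,\theta_i$, with signs chosen so that $b_i:=g_i\cdot e_1\ge0$. Set
$$m:=\lceil N\Lambda^{120}\rceil,\qquad\nu:=(mN)^{-1/2}\sim\Lambda^{-60}/N,\qquad S:=\{i:b_i<\Lambda^{-40}\},$$
and let $B$ be the complement of $S$. Define $\Pi:=G(G^TG)^{-1}G^T$ and $K:=\Pi\,\mathrm{diag}(b\odot\mathbf 1_B)\,\Pi$.

— *Step 1: Properties of the directions.* By standard concentration, the following hold with probability at least $1-1/p$:

- the conclusions of Lemma 2.2, with $D=d$;
- $\max_ib_i\le\Lambda$, and $|\theta_i\cdot\theta_j|\le\Lambda/\sqrt d$ for $i\ne j$;
- $|S|\le2\Lambda^{-40}p$, and $b_i\ge\frac12$ for at least $p/2$ indices;
- $A_B:=\frac1p\sum_{i\in B}b_ig_ig_i^T$ is within $C\Lambda N^{-1/2}$ of $\beta_0I_d+\beta_1e_1e_1^T$ in operator norm, where $\beta_0\in[\frac12,1]$ and $|\beta_1|\le C$.

The last point is covariance concentration for the sub-Gaussian vectors $(b_i/\Lambda)^{1/2}\mathbf 1\{\Lambda^{-40}\le b_i\le\Lambda\}g_i$.

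Since $N\Pi_{ij}=\theta_i^TA^{-1}\theta_j$ and $NK_{ij}=\theta_i^TA^{-1}A_BA^{-1}\theta_j$, we get
$$|N\Pi_{ij}-\mathbf 1_{i=j}|\le\Lambda^{-100},\qquad|NK_{ij}-\beta_0\mathbf 1_{i=j}|\le\Lambda^{-100}.\tag{A.1}$$
As $\Pi$ is a projector, and by (2.2) applied to $G_S$,
$$\sum_j\Pi_{ij}^2\le\frac2N,\qquad\sum_jK_{ij}^2\le\frac{2\Lambda^2}N,\qquad\sum_{j\in S}\Pi_{ij}^2\le\frac{C\Lambda^{-39}}N.\tag{A.2}$$
We now fix such directions.

— *Step 2: A random partition.* The directions in $S$ attract too weakly to hold a point by themselves, so we bias the other directions in their favour. Every use of Bernstein's inequality below is at failure level $p^{-4}$, which allows a union bound over all indices.

Give each $i\in S$ an independent uniform label in $\{1,\dots,m\}$. Let $\xi_l\in\mathbb R^p$ be the centred indicator of label $l$ on $S$, extended by 0. Note that $\sum_l\xi_l=0$. By (A.1), (A.2) and Bernstein's inequality, for $j\in B$,
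$$|(\Pi\xi_l)_j|\le C\Lambda^{-19}\nu\le U/2,\qquad U:=\Lambda^{-18}\nu.$$
We can therefore give each $j\in B$, independently, the label $l$ with probability $\frac1m(1+(\Pi\xi_l)_j/U)\in[\frac1{2m},\frac2m]$. Let $\zeta_l$ be the conditionally centred indicator of label $l$ on $B$, extended by 0.

Let $I_l$ be the set of all indices with label $l$. Since $\Pi b=b$,
$$u_l:=\Pi(b\odot\mathbf 1_{I_l})=\frac bm+\Pi\big(b\odot(\xi_l+\zeta_l)\big)+\frac{K\xi_l}{mU},\qquad\frac1{mU}=\Lambda^{18}N\nu\le1.$$
In coordinate $i$, the first term is at most $\nu$. By Bernstein's inequality, the off-diagonal entries of $\Pi$ and $K$ contribute at most $C\Lambda^{3/2}\nu$. The diagonal entries contribute:

- $O(\Lambda\nu^2)$ if $i\notin I_l$;
- at least $0.9\,b_i/N\ge\Lambda^{19}\nu$ if $i\in I_l\cap B$;
- at least $\Lambda^{18}\nu/4$ if $i\in I_l\cap S$.

We obtain
$$|u_{l,i}|\le\Lambda^2\nu\quad(i\notin I_l),\qquad\Lambda^{17}\nu\le u_{l,i}\le3\Lambda/N\quad(i\in I_l),\tag{A.3}$$
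and $u_{l,i}\ge1/(4N)$ when $i\in I_l$ and $b_i\ge\frac12$. By Chernoff's bound, each $I_l$ has at most $4p/m$ elements, of which at least $p/(8m)$ satisfy $b_i\ge\frac12$. Fix a partition with all these properties.

— *Step 3: The local minimum.* Merge the first $\Lambda^{10}$ classes into one class $I_0$, and let $u_0$ be the sum of their vectors $u_l$. To $I_0$ and to each unmerged class, associate the point
$$\bar y_l:=(G^TG)^{-1}G^T(b\odot\mathbf 1_{I_l}),\qquad\text{so that }G\bar y_l=u_l.$$
Complete the cloud $\bar Y$ with points at the origin, associated with empty classes.

By (A.3), in each direction the point whose class contains that direction leads all the others by more than $\nu\ge1/p$. It remains the leader in any cloud with $\|Y-\bar Y\|_{\infty,2}\le p^{-2}$. The point $y_l$ is then matched to values within $\sqrt d\,p^{-3}$ of $b\odot\mathbf 1_{I_l}$, so its successor is within $2\sqrt d\,p^{-3}\le p^{-2}$ of $\bar y_l$. These clouds form a trap, which contains a strict local minimum $Y\in\mathcal U$.

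— *Step 4: The residual.* By (2.2), $|\bar y_l|^2$ is within a factor 2 of $|u_l|^2/p$. For unmerged classes, (A.3) gives $|\bar y_l|\le2\Lambda^2\nu$. For the merged class,
$$|u_0|^2=(b\odot\mathbf 1_{I_0})\cdot u_0\ge c\Lambda^{10}p\nu^2,\qquad\text{so }|\bar y_0|\ge c\Lambda^5\nu.$$
Let $e:=\bar y_0/|\bar y_0|$. Since $e_1\cdot A\bar y_0=\frac1p\sum_{i\in I_0}b_i^2\ge0$, we have $e\cdot e_1\ge-CN^{-1/2}$.

Take a fresh $g$. As $gT_k(g)$ is even, we may orient it so that $g\cdot e_1\ge0$. With probability $1-o(1)$ as $p\to\infty$, all points other than $y_0$ have projections below $\Lambda^3\nu$. The point $y_0$ then leads whenever $g\cdot e\ge1/\Lambda$. Hence
$$e_1\cdot\Psi_0(Y)\ge\mathbb E\big[(g\cdot e_1)^2\mathbf 1\{g\cdot e\ge1/\Lambda\}\big]-o(1)\ge\tfrac12-o(1).$$
The last step uses $e\cdot e_1\ge-o(1)$, and the convergence of the two-dimensional marginals of $\sqrt d\,\theta$ to a standard Gaussian. Since $|y_0|\le3\Lambda^{12}\nu=o(1)$, the theorem follows. ∎

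### A.2. Proof of Proposition 4.1

The second-moment method has been used to find local optima with a gap in spin glasses [4]. Its combination with concentration goes back to Frieze [8], and the gain from many nearly orthogonal solutions is inspired by Subag [17].

Write $G=(b,H)$, where $H\in\mathbb R^{p\times(d-1)}$ is standard Gaussian and independent of $b$. We condition on a sequence $(b_i)$ whose empirical moments of orders 1, 2 and 4 converge to those of $|\mathcal N(0,1)|$. The constants $\rho_1$, $c_1$ and $c_*\le1$ are chosen in this order, and $N$ is then taken large. All $o(\cdot)$ terms are uniform in the overlap $\rho$ introduced below.

— *Step 1: A weighted count of solutions.* Let $\tau^2$ be the second moment of $b(\chi(v)-\bar\chi)-\sigma v$, for independent scalars $b\sim|\mathcal N(0,1)|$ and $v\sim\mu$. It tends to $1-4/\pi^2$ as $N\to\infty$. Let $\mathcal T$ be the set of $v\in\mathbb R^p$ which satisfy (P3) and
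$$\big||r(v)|^2-\tau^2p\big|\le\epsilon_dp,\qquad|v\cdot r(v)|\le\epsilon_dp.$$
By the choice of $\sigma$, we have $\mu^{\otimes p}(\mathcal T)\to1$ if $\epsilon_d\to0$ slowly enough.

Let $\beta:=N^5$. For a unit vector $x\in\mathbb R^{d-1}$, put $v:=Hx$, and let $F(x)$ be the projection of $H^Tr(v)/|r(v)|$ onto $x^\perp$. Given $v$, it is a standard Gaussian vector of dimension $d-2$. Define
$$W(x):=(1+\beta)^{\frac{d-2}2}\,e^{-\beta|F(x)|^2/2}\prod_if(v_i)\;\mathbf 1\{v\in\mathcal T,\ |F(x)|^2\le2d/\beta\}.$$
Let $X:=\int W(x)\,dx$, for the uniform probability on the sphere. Reweighting turns the law of $(v,F)$ into $\mu^{\otimes p}\otimes\mathcal N(0,I/(1+\beta))$, so $\mathbb EX\to1$. Moreover,
$$W(x)>0\quad\Longrightarrow\quad|H^Tr(v)|\le\epsilon_dp+\sqrt{2pd/\beta}\le2\delta p.\tag{A.4}$$

— *Step 2: Pairs of solutions.* For two unit vectors $x,x'$, let $\rho:=x\cdot x'$ and $\vartheta:=\sqrt{1-\rho^2}$. Write $v,v',r,r'$ for the associated vectors, and $\kappa:=r\cdot r'/(|r||r'|)$. Let $z(\rho):=\mathbb Ef(v_1)f(v_1')$, and let $\mathbb Q_\rho$ be the law of $(v,v')$ reweighted by $z(\rho)^{-p}\prod_if(v_i)f(v_i')$. The pairs $(v_i,v_i')$ remain independent under $\mathbb Q_\rho$.

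By (A.4), $W(x)W(x')$ vanishes outside the event
$$\Omega:=\big\{v,v'\in\mathcal T,\ |(v-v')\cdot(r-r')|\le4\delta p\sqrt{2-2\rho}\big\}.$$
Given $(v,v')$, the components of $F(x)$ and $F(x')$ orthogonal to $x,x'$ form $d-3$ independent Gaussian pairs of correlation $\kappa$. Each pair contributes a factor $((1+\beta)^2-\beta^2\kappa^2)^{-1/2}$.

Set $d_0:=d-4$. The density of $\rho$ is at most $\sqrt d\,\vartheta^{d_0}$. For any event $\mathcal B$ depending on $(\rho,v,v')$, we thus have
$$\mathbb E\iint_{\mathcal B}W(x)W(x')\le C_N\sqrt d\int_{-1}^1\Phi(\rho)\,d\rho,\qquad\Phi(\rho):=\vartheta^{d_0}z(\rho)^p\,\mathbb E_{\mathbb Q_\rho}\big[e^{d_0\psi(\kappa)}\mathbf 1_{\Omega\cap\mathcal B}\big],\tag{A.5}$$
where $\psi(t):=-\frac12\log\big(1-(\frac{\beta t}{1+\beta})^2\big)$. This function is convex in $t^2$, and $\psi(1)\le\frac52\ell$.

We first estimate $z$. As $\mu$ is centred, Mehler's formula gives $z(\rho)=1+\sum_{j\ge2}\hat f_j^2\rho^j$, where the $\hat f_j$ are the Hermite coefficients of $f$. The function $f_1:=f_0-1$ is bounded by 1 and supported on an interval of length $8w$. Bounding the Gaussian densities gives
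$$\sum_j\hat f_{1,j}^2\,t^j\le Cw\min\big(1,w/\sqrt{1-t^2}\big),\qquad0\le t<1.$$
Taking $t=\max(|\rho|,\frac12)$, we get $N|z(\rho)-1|\le C\rho^2\big(c_*^2+Nw\min(1,w/\vartheta)\big)$. In particular,
$$z(\rho)^p\le e^{Cc_*^2\rho^2d_0}\ \text{ if }\vartheta\ge N^{-1/2},\qquad z(\rho)^p\le e^{C\ell^{0.6}d_0}\ \text{ always}.\tag{A.6}$$
It also follows that, under $\mathbb Q_\rho$, each pair $(v_i,v_i')$ has density at most 8 relative to its Gaussian law.

We next estimate $\kappa$. Let $\lambda_j$ be the mean over $b\sim|\mathcal N(0,1)|$ of the squared $j$-th Hermite coefficient of $v\mapsto f(v)[b(\chi(v)-\bar\chi)-\sigma v]/\tau$. Then $\lambda_0=0$, and
$$\frac{\mathbb E_{\mathbb Q_\rho}[r\cdot r']}{\tau^2p}=\kappa_N(\rho)+o(1),\qquad\kappa_N(\rho):=\frac1{z(\rho)}\sum_{j\ge1}\lambda_j\rho^j.$$
Expand $r\cdot r'$ in powers of the $b_i$. This gives three sums of independent terms, which are respectively bounded with weights $b_i^2$, sub-Gaussian with weights $b_i$, and sub-exponential. By the Hoeffding and Bernstein inequalities, there is a variable $\Delta\in[0,2]$ such that
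$$|\kappa-\kappa_N(\rho)|\le\Delta+o(1)\ \text{ on }\Omega,\qquad\mathbb Q_\rho(\Delta>t)\le6e^{-cpt^2}\ \text{ for }t\ge0.\tag{A.7}$$

— *Step 3: Nearby pairs.* We show that $\Phi(\rho)\le e^{-d_0}$ for $\rho\ge\rho_1$, where $\rho_1\in[\frac34,1)$ is universal.

If $\vartheta\le N^{-11/4}$, then $\frac1{d_0}\log\Phi\le-\frac{11}4\ell+\frac52\ell+C\ell^{0.6}\le-1$.

Otherwise, let $\bar\vartheta:=\max(\vartheta,N^{-1/2})$, $u:=v-v'$ and $I:=\{i:\chi(v_i)\ne\chi(v_i')\}$. An index in $I$ satisfies $|v_i+v_i'+2a|\le|u_i|$. Under the Gaussian law, $v_i+v_i'$ is independent of $u_i$, and the variance of $u_i$ lies in $[\vartheta^2,2\vartheta^2]$. Hence
$$\mathbb E_{\mathbb Q_\rho}\exp\big(u_i^2\,\mathbf 1_{i\in I}/(8\vartheta^2)\big)\le1+C\vartheta.$$
Outside an event of $\mathbb Q_\rho$-probability $Ce^{-\sqrt Nd}$, we therefore have on $\Omega$
$$c\vartheta^2p\le|u|^2\le C\vartheta^2p,\qquad|u_I|^2\le C\bar\vartheta\vartheta^2p,\qquad\kappa\ge-\tfrac12.$$
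The first bound is standard concentration, and the last follows from (A.7) and $\kappa_N(\rho)\ge0$. The exceptional event contributes at most $Ce^{(C\ell-\sqrt N)d}$ to $\Phi$.

The vector $h:=r-r'+\sigma u$ is supported on $I$. On $\Omega$, we have $|u\cdot(r-r')|\le C\delta\vartheta p\le CN^{-1/4}\vartheta^2p$, so $u\cdot h\ge c\vartheta^2p$. Cauchy–Schwarz on $I$ gives
$$|h|\ge c\vartheta\sqrt{p/\bar\vartheta}.$$
When $\bar\vartheta$ is small, this dominates $\sigma|u|$, so $|r-r'|$ satisfies a bound of the same form. Since $|r-r'|^2=2\tau^2(1-\kappa)p+o(p)$ on $\Omega$, we obtain $1-\kappa^2\ge c\vartheta^2/\bar\vartheta$.

The remaining contribution to $\Phi$ is thus at most $z(\rho)^p(C\bar\vartheta)^{d_0/2}$. By (A.6), this is below $e^{-2d_0}$ if $\rho_1$ is close enough to 1 and $N$ is large.

— *Step 4: The other pairs.* As $N\to\infty$, the function which defines the $\lambda_j$ converges in $L^2$ to a normalised multiple of $b\,\mathrm{sign}(v)-\frac2\pi v$, uniformly over admissible laws. This limit is not linear in $v$. Hence $(\lambda_j)$ converges, in the norm of summable sequences, to a probability vector which is not concentrated on $j=1$. There is thus a universal $c_1>0$ such that, for $N$ large,
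$$|\kappa_N(\rho)|\le(1-2c_1)|\rho|\qquad\text{for }|\rho|\le\rho_1.$$

Let $t:=|\kappa-\kappa_N(\rho)|$. If $t\le c_1|\rho|$, convexity gives $\psi(\kappa)\le(1-c_1)\log(1/\vartheta)$. Otherwise $|\kappa|\le Ct$, and $\psi(\kappa)\le\kappa^2\psi(1)\le C\ell t^2$.

By (A.7), and since $\ell/N$ is small, $\mathbb E_{\mathbb Q_\rho}[e^{2C\ell d_0t^2}\mathbf 1_\Omega]\le e^{o(d)}$. Choose $c_*$ so that the first bound of (A.6) is at most $e^{c_1\rho^2d_0/4}$. As $\log(1/\vartheta)\ge\rho^2/2$, Cauchy–Schwarz yields
$$\Phi(\rho)\le e^{-c_1\rho^2d_0/4+o(d)}\,\mathbb Q_\rho(\Omega\cap\mathcal B)^{1/2},\qquad|\rho|\le\rho_1.\tag{A.8}$$

It remains to treat nearly opposite pairs. Let $S_+,S_0,S_-$ be the integrals of $W(x)W(x')$ over $\{\rho\ge\frac12\}$, $\{0\le\rho<\frac12\}$ and $\{\rho\le-\rho_1\}$ respectively. We have shown that $\mathbb ES_+\le e^{-c_2d}$ for some $c_2>0$, and that $\mathbb ES_0\le e^{o(d)}$. For odd $j$,
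$$\iint\rho^j\,W(x)W(x')=\Big|\int x^{\otimes j}W(x)\,dx\Big|^2\ge0,$$
so $S_-\le(4/3)^jS_++(2/3)^jS_0$. Taking $j\sim c_2d$ shows that $\mathbb ES_-$ is exponentially small. Altogether, $\mathbb EX^2\le e^{o(d)}$.

— *Step 5: Many nearly independent solutions.* For $t\in\{-2w,0,2w\}$, let $\iota_t(v):=(\mathbf 1_{J_t}(v_i)-\mu(J_t))_i$. Call a pair $(x,x')$ *good* if $|\rho|$, $|\kappa|$ and the three numbers $|\iota_t(v)\cdot\iota_t(v')|/p$ are all at most $1/(2M)$. Let $\mathcal B$ be the event that the pair is not good.

Under $\mathbb Q_0$, the vectors $v$ and $v'$ are independent with law $\mu^{\otimes p}$. By continuity of the one-coordinate law in $\rho$, Hoeffding's inequality and (A.7), there is $\rho_0(N)>0$ such that $\mathbb Q_\rho(\Omega\cap\mathcal B)\le e^{-c_Nd}$ for $|\rho|\le\rho_0$. Steps 3 and 4 handle $|\rho|>\rho_0$. Therefore
$$\mathbb E\iint_{\mathcal B}W(x)W(x')\le e^{-c_Nd}.$$
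Let $\mathcal A$ be the set of matrices $H$ for which $X\ge\frac12$ and $\iint_{\mathcal B}W(x)W(x')\le e^{-c_Nd/2}$. By the Paley–Zygmund and Markov inequalities, $\mathbb P(\mathcal A)\ge e^{-o(d)}$.

For a matrix in $\mathcal A$, draw $2M$ independent points with density $W/X$. They have positive weight, and they are pairwise good with positive probability.

— *Step 6: All sign vectors at once.* Gaussian concentration [10] states that
$$\mathbb P(\mathcal A)\,\mathbb P\big(\mathrm{dist}_F(H,\mathcal A)\ge t\big)\le e^{-t^2/4},$$
where the distance is in Frobenius norm. We take $t=2\sqrt p$. Each matrix $\mathrm{diag}(s)H$ is standard Gaussian, and $2^pe^{-p+o(d)}\to0$. With probability tending to 1, every $s\in\{\pm1\}^p$ thus admits a decomposition
$$\mathrm{diag}(s)H=H'+E,\qquad H'\in\mathcal A,\qquad\|E\|_F\le2\sqrt p.$$

Let $x_1,\dots,x_{2M}$ be pairwise good points of positive weight for $H'$, and put $v_j:=H'x_j$ and $r_j:=r(v_j)$. The Gram matrices of the families $(x_j)$, $(r_j/\sqrt p)$ and $(\iota_t(v_j)/\sqrt p)$ have diagonal entries at most 1, and other entries at most $1/(2M)$ in modulus. Their norms are thus at most 2. Using $|b|^2\le2p$, we get
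$$\sum_{j=1}^{2M}\left(\frac{|Ex_j|^2}p+\frac{|E^Tr_j|^2}{p^2}+\frac{((s\odot b)\cdot r_j)^2}{p^2}\right)\le20.$$
Keep $M$ indices whose term is at most $20/M\le\delta^2$. We check the four properties for them.

- Property (P1) follows from $s\odot Gx_j=v_j+Ex_j$.
- Property (P2) follows from (A.4) and $G^T(s\odot r_j)=\big((s\odot b)\cdot r_j,\ H'^Tr_j+E^Tr_j\big)$.
- Property (P3) is part of the definition of $\mathcal T$.
- Property (P4) follows from $|\frac1M\sum_j\iota_t(v_j)|^2\le2p/M$ and Cauchy–Schwarz. ∎
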